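# Between Fréchet and strict differentiability: second derivatives on topological manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

For Lipschitz functions on $\mathbb R^n$, Ginchev's weakened subdifferential detects Fréchet differentiability and Clarke's subdifferential detects strict differentiability. We determine how close to strict differentiability one can bring the coordinate changes of a closed topological manifold $M$ of dimension $n\ge5$. Every such $M$ has a Lipschitz, everywhere Fréchet differentiable atlas of class $W^{2,p}$ for all $p<3$, in which the two subdifferentials agree outside a set of finite $(n-3)$-dimensional measure. A Lipschitz atlas of class $W^{2,3}$ exists if and only if $M$ has a piecewise linear structure. In general, for $1\le p<\infty$, a Lipschitz $W^{2,p}$ atlas exists if and only if the stable tangent microbundle of $M$ is a vector bundle over the $(\lfloor p\rfloor+1)$-skeleton. The same obstruction gives the least dimension of the set where strict differentiability fails. We prove a parallel theorem for homeomorphisms between closed smooth manifolds of dimension at least five.

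*Key words:* weakened subdifferential, strict differentiability, Lipschitz manifolds, Sobolev atlases.

*Mathematics Subject Classification:* 49J52, 57R10, 46E35.

## 1 Introduction

Below, $|\cdot|$ stands for the maximum norm on $\mathbb R^n$ and the operator norms it induces, $B(E,r)=\{x:\operatorname{dist}(x,E)<r\}$, and $\mathcal H^s$ is Hausdorff measure. A closed manifold is compact and without boundary. An *embedding* is a continuous injection between manifolds of the same dimension. It is *smooth* if it is $C^\infty$ with invertible derivative. An atlas is Lipschitz, or of class $W^{2,p}$, if its transition maps are locally so.

For a real function $f$ that is Lipschitz near $x\in\mathbb R^n$, put
$$f^\circ(x,v)=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+tv)-f(y)}t,\qquad f^w(x,v)=\lim_{k\to\infty}\limsup_{t\downarrow0}\sup_{|y-x|<kt}\frac{f(y+tv)-f(y)}t .$$
These are the support functions of the Clarke subdifferential $\partial^\circ f(x)$ and of the weakened subdifferential $\partial^wf(x)\subset\partial^\circ f(x)$. A map $T$ is strictly differentiable at $x$ if, for each $\varepsilon>0$, the map $T-DT(x)$ is $\varepsilon$-Lipschitz near $x$.

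**Theorem 1** (Clarke [2], Ginchev [6]). *Let $f$ be Lipschitz near $x\in\mathbb R^n$.*

*a) $\partial^\circ f(x)$ is a singleton exactly when $f$ is strictly differentiable at $x$.*

*b) $\partial^wf(x)$ is a singleton exactly when $f$ is Fréchet differentiable at $x$.*

An embedding is *of class $\mathcal D$* if it is locally bi-Lipschitz and everywhere Fréchet differentiable. This class is closed under composition and inversion. The *gap set* of such a map consists of the points where $\partial^w\ne\partial^\circ$ for some component. By Theorem 1, it is the set where strict differentiability fails.

**Example 1.** *The map $T(x)=2x+x^2\sin(1/x)$, $T(0)=0$, is of class $\mathcal D$ near $0$. Its gap set is $\{0\}$, with $\partial^wT(0)=\{2\}$ and $\partial^\circ T(0)=[1,3]$.*

A small perturbation removes this gap. On a manifold that may be impossible. An atlas of class $\mathcal D$ with empty gap sets is $C^1$, so it yields a smooth structure (Whitney [17]), and some manifolds have none (Kervaire [9]). Sullivan [14] proved that every manifold of dimension $n\ne4$ has a Lipschitz atlas, which provides one derivative almost everywhere. This fails for $n=4$ [3]. At the other end, Heinonen and Keith [8] characterize smoothability by a Sobolev condition on an additional cotangent structure. Kondo and Tanaka [12] show that closed smooth manifolds are diffeomorphic if some bi-Lipschitz homeomorphism between them, and its inverse, have everywhere nonsingular Clarke Jacobians.

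Our aim is to find the exact regularity available between the theorems of Sullivan and Whitney. Let $M$ be a closed nonsmoothable manifold of dimension $n\ge5$. Let $s$ be the largest integer such that its stable tangent microbundle is a vector bundle over the $s$-skeleton. We prove the following (Theorem 5 and Corollary 1).

- $M$ has an atlas of class $\mathcal D$ that is $W^{2,p}$ for all $p<s$ and whose gap sets have finite $\mathcal H^{n-s}$ measure.
- No Lipschitz atlas of $M$ is of class $W^{2,s}$.
- In every Lipschitz atlas of $M$, strict differentiability fails on a set of positive $\mathcal H^{n-s}$ measure.

Here $s=3$ if $M$ has no piecewise linear (PL) structure, and $7\le s\le n-1$ otherwise. Thus every closed manifold of dimension at least five has coordinates with square integrable second derivatives, and the existence of a PL structure is equivalent to a purely analytic condition. Section 6 gives the corresponding result for homeomorphisms.

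The topological input is the smoothing theory of Kirby and Siebenmann. Confining singularities to skeleta goes back to Munkres [13], who treated piecewise differentiable homeomorphisms. The principle that $W^{1,p}$ maps retain topological information on generic skeleta of restricted dimension is due to White [16].

## 2 The obstruction to smoothness

We use the following results of [11, Essay I, §4; Essay IV, §10; Essay V, §5]. The finiteness in c) rests on [10]. We regard $BO\to BTOP$ as a fibration with fibre $TOP/O$.

**Theorem 2** (Kirby, Siebenmann [11]). *Let $V$ be a topological manifold without boundary, of dimension at least five, and let $\tau:V\to BTOP$ classify its stable tangent microbundle.*

*a) Concordance classes of smooth structures on $V$ correspond bijectively to vertical homotopy classes of lifts of $\tau$ to $BO$, compatibly with restriction to open sets. If $V$ is smooth and $Z\subset V$ is closed, the structures that agree with the given one near $Z$ are classified, up to concordance relative to $Z$, by relative homotopy classes of maps $V\to TOP/O$ that are trivial near $Z$. The given structure corresponds to the trivial map.*

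*b) Suppose two smooth structures are concordant relative to $Z$, and let $\varepsilon:V\to(0,\infty)$ be continuous. Then there is a diffeomorphism between them that is the identity near $Z$ and moves each $x$ by less than $\varepsilon(x)$.*

*c) The space $TOP/O$ is connected and its homotopy groups are finite. For $i\le6$ they vanish, except that $\pi_3=\mathbb Z/2$.*

*d) $V$ has a PL structure exactly when the first obstruction to lifting $\tau$, a class in $H^4(V;\mathbb Z/2)$, vanishes.*

From now on $n\ge5$ and $M$ is a closed topological $n$-manifold. We call $M$ *linear over the $j$-skeleton* if $\tau v$ lifts to $BO$ for every continuous map $v:P\to M$ from a finite simplicial complex of dimension at most $j$. Since $M$ is homotopy dominated by a finite $n$-complex, Theorem 2 and obstruction theory give:

- $M$ is always linear over the $3$-skeleton.
- It is linear over the $4$-skeleton exactly when it has a PL structure, and then it is linear over the $7$-skeleton.
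- It is linear over the $n$-skeleton exactly when it is smoothable.

A *chart system* is a finite family of charts $\phi_i:U_i\to B(0,3)$, each onto, such that the sets $U_i(1)$ cover $M$. Here $U_i(t)=\phi_i^{-1}(B(0,t))$. These sets stay fixed when we modify the charts.

If $M$ has a Lipschitz atlas, the usual construction with cut-off functions places $M$ in some $\mathbb R^\nu$ so that the charts are locally bi-Lipschitz. We use the induced metric. We obtain chart systems from the atlas by restricting its charts to relatively compact sets and composing with affine maps. Then each $\phi_i$ is bi-Lipschitz, and each transition map extends, with the same regularity, to a neighbourhood of the closure of its domain.

## 3 The cut-off construction

The topological part of the next lemma is a form of the deformation theorem of Černavskii [1] and Edwards and Kirby [4]. Its Lipschitz analogue is due to Sullivan [14]. We give a direct construction that also preserves Fréchet differentiability. As in Example 1, the oscillations become small compared with the distance to the singular set.

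We often use a consequence of Brouwer's theorem. If an embedding moves points by at most $\delta$, then its inverse is defined, and moves points by at most $\delta$, at distance greater than $\delta$ from the complement of the domain.

**Lemma 1.** *There are $c_n,C_n>0$ with the following property. Let $K\subset\mathbb R^n$ be compact, and let $h:B(K,3r)\to\mathbb R^n$ be an embedding with $|h-\mathrm{id}|\le\delta\le c_nr$. Then there is a homeomorphism $H$ of $\mathbb R^n$ such that:*

*a) $H=h$ on $B(K,r)$, $H=\mathrm{id}$ outside $B(K,2r)$, and $|H-\mathrm{id}|\le C_n\delta$.*

*b) If $h$ is the identity on $B(x,r)\cap B(K,3r)$, then $H$ is the identity near $x$.*

*c) If $h$ is of class $\mathcal D$ on $B(x,r)\cap B(K,3r)$, then $H$ is of class $\mathcal D$ near $x$.*

*Proof.* Rescale so that $r=200$. Take a $C^\infty$ function $\varphi:\mathbb R\to[0,1]$ with $|\varphi'|\le1/100$, equal to $1$ on $(-\infty,210]$ and to $0$ on $[390,\infty)$. Put
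$$\sigma=\varphi(\operatorname{dist}(\cdot,K)),\qquad \Omega_+=\{\sigma>0\},\qquad \Delta_z(y)=z+\frac{y-z}{\sigma(z)}\quad(z\in\Omega_+).$$
We build $H$ from conjugates of $h$ by maps that interpolate between these dilations.

*Step 1: a covering.* Fix a $C^\infty$ function $\chi:\mathbb R^n\to[0,1]$ equal to $1$ on $B(0,1)$ and to $0$ outside $B(0,2)$. Enumerate the pairs $i=(z,\ell)$ in which $\ell$ is an integer power of $2$, $z\in\ell\mathbb Z^n$, and $\ell\le\sigma(z)<4\ell$. Put $\chi_i(y)=\chi((y-z)/\ell)$.

For each $y\in\Omega_+$, some $\chi_i$ equals $1$ on $B(y,\sigma(y)/6)$. Indeed, take $\sigma(y)/3<\ell\le2\sigma(y)/3$ and a lattice point $z$ nearest to $y$.

For $x\in\Omega_+$ let $B_x=B(x,\sigma(x))$, and let $I_x$ be the set of pairs for which $B(z,2\ell)$ meets $B_x$. Since $\sigma$ is $1/100$-Lipschitz, these pairs satisfy
$$|z-x|<4\sigma(x),\qquad \Big|\frac{\sigma(x)}{\sigma(z)}-1\Big|<\frac1{25},\qquad \frac{\sigma(x)}5<\ell<2\sigma(x).\tag{1}$$
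Hence $I_x$ has at most $m=m(n)$ elements.

*Step 2: words.* Consider the free group with one generator $[a]$ for each $C^\infty$ map $a:\mathbb R^n\to\mathbb R^n$. Two words *agree on* a ball $B$ if they become equal when generators with the same restriction to $B$ are identified. Fix an integer $N\ge400m\sup|D\chi|$. For $i=(z,\ell)$ define an endomorphism by
$$S_i[a]=[a]\prod_{j=0}^{N-1}[a_{j/N}]^{-1}[a_{(j+\chi_i)/N}],\qquad a_t=a+t(\Delta_z-a),$$
with factors ordered by increasing $j$. It preserves exponent sums and agreement on a ball. If $\chi_i=0$ on $B$, then $S_iw$ agrees with $w$ on $B$. If $\chi_i=1$ on $B$, the product telescopes, so $S_iw$ agrees with $[\Delta_z]$ on $B$ for every word $w$ of exponent sum one.

Let $w_x$ be obtained from $[\Delta_x]$ by applying the $S_i$, $i\in I_x$, in the order of the enumeration. It has exponent sum one and at most $J=(2N+1)^m$ letters.

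If $y\in B(x,\sigma(x)/2)$, then $w_x$ and $w_y$ agree on $B=B(y,\sigma(y)/6)\subset B_x\cap B_y$. Indeed, some $i\in I_x\cap I_y$ has $\chi_i=1$ on $B$, and this substitution erases the effect of everything before it. Every index outside $I_x\cap I_y$ acts trivially on $B$.

Each letter $a$ of $w_x$ satisfies
$$a(B_x)\subset B(x,10),\qquad |\sigma(x)Da-I|\le\tfrac12\quad\text{on }B_x.\tag{2}$$
For the dilations involved, (1) gives this with $1/25$ in place of $1/2$. Convex combinations preserve the first condition. In the second, each substitution adds at most $20\sigma(x)\sup|D\chi_i|/N\le1/(4m)$.

*Step 3: evaluation.* Choose $c_n$ so that $2J\delta\le1/100$. In $w_x$, replace $[a]^{\pm1}$ by $(a|_{B_x})^{-1}h^{\pm1}a$ and products by compositions. By (2), each factor is defined at distance greater than $2\delta\sigma(x)$ from the complement of $B_x$, and moves points by at most $2\delta\sigma(x)$. We obtain an embedding $H_x$ of $B(x,\sigma(x)/2)$, which involves $h$ only on $B(x,12)$.

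For $y$ in the domain of $H_x$ we have $H_x(y)=H_y(y)$. To see this, note that both evaluations stay inside the ball $B$ of Step 2. There a factor depends only on the restriction of its letter to $B$, and adjacent inverse letters cancel.

Put $H(y)=H_y(y)$ on $\Omega_+$ and $H(y)=y$ elsewhere. Then $H=H_x$ on $B(x,\sigma(x)/2)$, and
$$|H(y)-y|\le2J\delta\,\sigma(y)\le\sigma(y)/100.\tag{3}$$
So $H$ is continuous. If $H(y)=H(y')$ and $\sigma(y')\le\sigma(y)$, then $|y-y'|\le\sigma(y)/50$. Hence $y=y'$, either because $\sigma(y)=0$ or because $H_y$ is injective. A continuous injection of $\mathbb R^n$ that is the identity outside a compact set is a homeomorphism.

For $x\in B(K,200)$ all letters of $w_x$ are the identity, so $H(x)=h(x)$. This proves a), and b) follows from the locality of $H_x$.

*Step 4: regularity.* In c) we may assume $x\in\overline{\Omega_+}$. Then $h$ is bi-Lipschitz on $B(x,20)$. By (2) and the chain rule, $H$ is differentiable and locally bi-Lipschitz, with a uniform constant, on $\Omega_+\cap B(x,1)$. Splitting a segment at its first and last points outside $\Omega_+$ shows that $H$ and $H^{-1}$ are Lipschitz near $x$ and $H(x)$ respectively.

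If $\sigma(z)=0$, then $\sigma(y)=o(|y-z|)$, because $\varphi'$ vanishes at the zeros of $\varphi$. By (3), $DH(z)=I$. ∎

The passage from a deformation lemma to an atlas follows the scheme of [14, 15].

**Proposition 1.** *Let $T:\Omega\to\mathbb R^n$ be an embedding of an open set $\Omega\subset\mathbb R^n$. Let $A,K\subset\Omega$ be compact, with $T$ of class $\mathcal D$ near $A$. Then $TH$ is of class $\mathcal D$ near $A\cup K$ for some homeomorphism $H$ that is arbitrarily close to the identity and supported in a prescribed neighbourhood of $K$.*

*Proof.* We can split $K$ into finitely many compact pieces and add each treated piece to $A$. So assume that $K$ lies in an open cube $Q\subset\Omega$. Take $r$ so small that $B(K,3r)$ lies in $Q$ and in the prescribed neighbourhood, and that $T$ is of class $\mathcal D$ on $B(A,2r)$.

All smooth structures on $Q$ are concordant, since $Q$ is contractible. Theorem 2 b) therefore gives homeomorphisms $h$ of $Q$, arbitrarily close to the identity, with $Th$ smooth. The map $h=T^{-1}(Th)$ is of class $\mathcal D$ on $B(A,r)\cap Q$. Lemma 1 applied to $h$ gives $H$. ∎

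**Proposition 2.** *$M$ has an atlas of class $\mathcal D$.*

*Proof.* Start with a chart system and put $\psi_i=\phi_i$. Treat the pairs $i<j$ in order of increasing $j$, and for fixed $j$ in order of increasing $i$. Suppose that, for some $t\in(1,2]$, every treated pair has a transition map of class $\mathcal D$ over the intersection of the corresponding sets $U_\cdot(t)$.

For the next pair $(i,j)$ take $1<t'<t''<t$. Put $T=\psi_i\psi_j^{-1}$ and $K=\psi_j(\overline{U_i(t')}\cap\overline{U_j(t')})$. Let $S$ be a compact neighbourhood of $K$ in $\psi_j(U_i(t)\cap U_j(t))$, and let
$$A=S\cap\psi_j\Big(U_j\cap\bigcup_{l<i}\overline{U_l(t'')}\Big).$$
The factorizations $T=(\psi_i\psi_l^{-1})(\psi_l\psi_j^{-1})$ show that $T$ is of class $\mathcal D$ near $A$. Take $H$ from Proposition 1, supported in $S$, and replace $\psi_j$ by $H^{-1}\psi_j$.

If $H$ is small enough, the pair $(i,j)$ now has the required property with any prescribed number in $(1,t')$ in place of $t$. So do the pairs $(l,j)$ with $l<i$: outside $S$ nothing has changed, and on $A$ the new transition map is $(\psi_l\psi_i^{-1})TH$. After the last step, restrict each chart to $U_i(1)$. ∎

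## 4 Bounds for the second derivative

Theorem 2 produces diffeomorphisms without any bound on their derivatives. We now obtain bounds from the finiteness of the groups $\pi_i(TOP/O)$. The use of compactness on a coloured covering is modelled on Tukia and Väisälä [15].

For a smooth embedding $g$ put $[g]=\max\{|Dg|,|(Dg)^{-1}|,|D^2g|\}$.

**Lemma 2.** *Given $L\ge1$ and $0<\rho\le1/2$, there are $\varepsilon_0,C>0$ such that, for each $\varepsilon\in(0,\varepsilon_0]$ and each $\Lambda\ge1$, some $\Lambda'<\infty$ has the following property. If a smooth embedding $g:B(0,3)\to\mathbb R^n$ is within $\varepsilon$ of an $L$-bi-Lipschitz map, then there is a diffeomorphism $H$ with compact support in $B(0,2)$ such that:*

*a) $|H-\mathrm{id}|\le C\varepsilon$.*

*b) $H$ is the identity near every $x$ for which $[g]\le\Lambda$ on $B(x,\rho)\cap B(0,3)$.*

*c) $[gH]\le\Lambda'$ on $B(0,1)$.*

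*Proof.* The constants in $O(\varepsilon)$ and the required smallness of $\varepsilon$ will depend only on $n,L,\rho$. Fix $\varepsilon$ and $\Lambda$. It suffices to show that every sequence $g_j$ of such embeddings has a subsequence on which a), b), c) hold with one constant $\Lambda'$. We pass to subsequences without changing notation.

After translating the targets and applying the Arzelà–Ascoli theorem, we may assume that all $g_j$ are within $2\varepsilon$ of one $L$-bi-Lipschitz map $F$. Then the maps
$$g_l^{-1}g_j=(F^{-1}g_l)^{-1}(F^{-1}g_j)$$
are defined on $B(0,2.9)$ and are $O(\varepsilon)$-close to the identity.

Put $\eta=\rho/10$. Let $E_j$ be the set of $x$ with $|x|\le2$ and $[g_j]\le\Lambda$ on $B(x,\rho)$. We may assume that the finite set $Y=\eta\mathbb Z^n\cap B(E_j,\eta)$ does not depend on $j$. Write $Y_t=B(Y,t\eta)$. Then $E_j\subset Y_1$ and $[g_j]\le\Lambda$ on $Y_9$.

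We may also assume that $g_j$ converges in $C^1$ on compact subsets of $Y_9$. After discarding initial terms, the maps $h_j=g_1^{-1}g_j$ are as $C^1$-close to the identity on $Y_7$ as we wish, and their second derivatives are bounded there. Fix a cut-off function $0\le\beta\le1$ supported in $Y_7$ and equal to $1$ on $Y_6$. Then
$$u_j=\mathrm{id}+\beta\,(h_j-\mathrm{id})$$
are diffeomorphisms of $\mathbb R^n$ with $[u_j]$ uniformly bounded. The smooth embeddings $\tilde h_j=u_j^{-1}h_j$ are $O(\varepsilon)$-close to the identity and equal to it on $Y_6$.

Apply Lemma 1 to $\tilde h_j$, with $K=\{|x|\le1.5\}$ and $r=\eta$. The resulting homeomorphism $G_j$ is smooth near the closed polyhedron
$$Z=K\cup\overline{Y_5}\cup\{|x|\ge1.7\}.$$
Indeed, it equals $\tilde h_j$ near $K$ and the identity near the other two parts. So the smooth structure $\Theta_j$ pulled back by $G_j$ is standard near $Z$.

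The quotient $\mathbb R^n/Z$ is a finite complex. By Theorem 2 a) and c), such structures fall into finitely many concordance classes relative to $Z$. Thus infinitely many $\Theta_j$ are concordant to one $\Theta_l$. For these $j$, Theorem 2 b) gives a diffeomorphism $\theta_j$ from $\Theta_j$ to $\Theta_l$ that fixes $Z$ pointwise and moves points by less than $\varepsilon$.

The map $R_j=G_l\theta_jG_j^{-1}$ is a diffeomorphism of the standard $\mathbb R^n$. It is the identity on $Y_5$ and on $\{|x|\ge1.7\}$, and $R_j\tilde h_j=\tilde h_l$ on $K$. Put $H_j=\tilde h_j^{-1}R_j\tilde h_j$, extended by the identity. It satisfies a) and b). On $K$ we have
$$g_jH_j=g_1u_j\tilde h_l .$$
Here $g_1$ and $\tilde h_l$ are fixed and $[u_j]$ is uniformly bounded, which gives c). ∎

Now let $\Omega\subset\mathbb R^n$ be open, let $\sigma:\Omega\to[0,\infty)$ be Lipschitz, and put $\Omega_+=\{\sigma>0\}$. For an embedding $T$ of $\Omega$ that is smooth on $\Omega_+$, set
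$$[T]_\sigma=\max\{|DT|,\ |(DT)^{-1}|,\ \sigma|D^2T|\}.$$
We call $T$ *controlled at $x$* if $[T]_\sigma$ is bounded on the part of $\Omega_+$ near $x$. This is automatic when $x\in\Omega_+$.

**Proposition 3.** *Let $F:\Omega\to\mathbb R^n$ be bi-Lipschitz, and let $S\subset\Omega$ be a compact neighbourhood of a compact set $K$. There are $\varepsilon_1,C_1>0$ with the following property. Suppose that the embedding $T$ is smooth on $\Omega_+$, satisfies $|T-F|\le\varepsilon\sigma$ with $0<\varepsilon\le\varepsilon_1$, and is controlled at each point of a compact set $A\subset\Omega$. Then there is a homeomorphism $H$, supported in $S$ and smooth on $\Omega_+$, such that $|H-\mathrm{id}|\le C_1\varepsilon\sigma$ and $TH$ is controlled at each point of $A\cup K$.*

*Proof.* Take a compact neighbourhood $K'\subset\operatorname{int}S$ of $K$. Multiplying $\sigma$ by a small constant, we may assume that it is $1/100$-Lipschitz and that $B_z=B(z,3\sigma(z))\subset S$ for $z\in K'$.

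Choose a maximal family of points $z\in K'\cap\Omega_+$ with disjoint balls $B(z,\sigma(z)/10)$. The balls $B(z,\sigma(z)/2)$ cover $K'\cap\Omega_+$. The balls $B_z$ form a locally finite family in $\Omega_+$, and each meets fewer than $q=q(n)$ others. Colour them with $q$ colours so that balls of the same colour are disjoint. Put $\rho=1/(10q)$, and let $\Lambda_0\ge1$ bound $[T]_\sigma$ near $A$.

At stage $c=1,\dots,q$, apply Lemma 2 with $\Lambda=2\Lambda_{c-1}$ in every ball $B_z$ of colour $c$, after rescaling source and target by $\sigma(z)$. The diffeomorphisms obtained have disjoint supports, and only finitely many supports exceed any given diameter. So they combine into a homeomorphism that is smooth on $\Omega_+$. Replace $T$ by its composition with this homeomorphism.

The stage multiplies $\varepsilon$ by a constant independent of $\Lambda_{c-1}$. Hence all $q$ stages are possible if $\varepsilon_1$ is small. For some $\Lambda_c\ge\Lambda_{c-1}$, stage $c$ has two effects:

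- Afterwards $[T]_\sigma\le\Lambda_c$ on $B(z,\sigma(z))$ for all $z$ of colour $c$.
- It leaves $T$ unchanged near any $x\in\Omega_+$ for which $[T]_\sigma\le\Lambda_{c-1}$ held on $B(x,2\rho\sigma(x))\cap\Omega$.

By induction, after stage $c$ we have $[T]_\sigma\le\Lambda_c$ on $B(z,(1-4c\rho)\sigma(z))$ for all $z$ of colours at most $c$. Since $1-4q\rho>1/2$, the final map is controlled at each point of $K$.

If $a\in A$ and $\sigma(a)=0$, the balls $B(x,2\rho\sigma(x))$ shrink to $a$ as $x\to a$. So each stage leaves $T$ unchanged near $a$. At the remaining points of $A$, control is automatic. ∎

## 5 Differentiability of atlases

In this section $k$ is an integer with $1\le k\le n-1$.

**Theorem 3.** *Let $M$ be linear over the $(k+1)$-skeleton. Then $M$ has a finite atlas of class $\mathcal D$ that is $W^{2,p}$ for all $p<k+1$ and whose transition maps are smooth outside a closed set $\Sigma\subset M$ with $\mathcal H^{n-k-1}(\Sigma)<\infty$.*

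*Proof.* Take an atlas from Proposition 2 and regard $M$ as a subset of $\mathbb R^\nu$. Let $\pi$ be a retraction of a neighbourhood onto $M$.

*Step 1: the singular set.* We use the averaging device of Federer and Fleming, which is familiar for Sobolev maps from [7]. Tile $\mathbb R^\nu$ by closed cubes of side $\ell<1/10$ with vertices in $a+\ell\mathbb Z^\nu$. Let $P$ be the union of the tiles meeting $M$, and $P^j$ its $j$-skeleton. Take $\ell$ so small that $\pi$ is defined on $P$ for every $a$.

Let $E_a$ be the set of $x$ for which at least $k+1$ coordinates of $x-a$ lie in $\ell(\mathbb Z+\frac12)$. It is a locally finite union of affine subspaces of codimension $k+1$. Successive radial projections from the centres of faces give a strong deformation retraction of $P\setminus E_a$ onto $P^k$ that preserves every tile.

By Eilenberg's inequality [5, 2.10.25], applied to the coordinate projections $M\to\mathbb R^{k+1}$, the set $\Sigma=M\cap E_a$ has finite $\mathcal H^{n-k-1}$ measure for almost every $a$. By Fubini's theorem,
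$$\int_{[0,\ell]^\nu}\int_M\operatorname{dist}(x,E_a)^{-p}\,d\mathcal H^n(x)\,da<\infty\qquad(0<p<k+1).$$
Fix $a$ for which $\mathcal H^{n-k-1}(\Sigma)$ and all the inner integrals are finite. On $M$ put $d=\operatorname{dist}(\cdot,E_a)$ and $\sigma=d/\log(1/d)$. Then $\sigma$ is Lipschitz, its zero set is $\Sigma$, and
$$\sigma(y)=o(|y-x|)\ \text{ as }y\to x\in\Sigma,\qquad 1/\sigma\in L^p(M)\ \text{ for all }p<k+1.\tag{4}$$

*Step 2: charts that are smoothly compatible outside $\Sigma$.* By hypothesis, $\tau\pi$ has a lift $\lambda$ over $P^{k+1}$. Using the deformation retraction, extend $\lambda|_{P^k}$ to a lift $\tilde\lambda$ over $P\setminus E_a$. By Theorem 2 a), its restriction to $M\setminus\Sigma$ gives a smooth structure $\Theta$ there.

For $x\in M$, the union $P_x$ of the tiles containing $x$ is a box and a neighbourhood of $x$. The pulled-back fibration is fibre homotopy trivial over $P_x$. So lifts over subsets of $P_x$ can be viewed, up to homotopy, as maps into the connected space $TOP/O$. The inclusion $P_x^k\to P_x^{k+1}$ is null-homotopic. Hence $\lambda|_{P_x^k}$ is null-homotopic, and so is $\tilde\lambda$ on $P_x\setminus E_a$.

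Choose a chart system from our atlas with each $U_i$ inside some $P_x$. The lift defined by the chart $\phi_i$ is also null-homotopic, because $U_i$ is contractible. Thus $\Theta$ and the structure given by $\phi_i$ are concordant on $U_i\setminus\Sigma$.

Given $\varepsilon>0$, Theorem 2 b) provides a diffeomorphism $\theta_i$ from the first structure to the second that moves each $x$ by less than $\varepsilon\sigma(x)$. Extended by the identity on $\Sigma$, it is a homeomorphism of $U_i$. The charts $\psi_i=\phi_i\theta_i$ satisfy
$$\psi_i\text{ is }\Theta\text{-smooth on }U_i\setminus\Sigma,\qquad |\psi_i-\phi_i|\le C\varepsilon\sigma.\tag{5}$$

*Step 3: control.* In the $j$-th chart we use the scale function $\sigma\phi_j^{-1}$. For small $\varepsilon$ it is comparable to $\sigma\psi_j^{-1}$. By the chain rule, having a controlled transition map at a point of $M$ is an equivalence relation among the charts containing that point.

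Treat the pairs $i<j$ in the same order as in Proposition 2, with decreasing parameters $2\ge t>t'>1$ fixed in advance. At the step $(i,j)$ apply Proposition 3 with
$$F=\phi_i\phi_j^{-1},\quad T=\psi_i\psi_j^{-1},\quad \Omega=\phi_j(U_i(t)\cap U_j(t)),\quad K=\phi_j(\overline{U_i(t')}\cap\overline{U_j(t')}).$$
Take for $S$ a fixed compact neighbourhood of $K$ in $\Omega$, and put $A=S\cap\phi_j(U_j\cap\bigcup_{l<i}\overline{U_l(t')})$. The earlier steps show that $T$ is controlled on $A$. Replace $\psi_j$ by $H^{-1}\psi_j$.

This preserves (5) with a larger $C$. Control matters only at points of $\Sigma$, where $\psi_j=\phi_j$ before and after the change. So the pair $(i,j)$ and all earlier pairs are now controlled with $t'$ in place of $t$. The constants of Proposition 3 depend only on data fixed in advance. Therefore all the steps can be carried out if the initial $\varepsilon$ is small enough.

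*Step 4: regularity.* Restrict the final charts to the sets $U_i(1)$. Let $T$ be a transition map and $F$ the corresponding original one, and read $\Sigma$ and $\sigma$ in coordinates. Outside $\Sigma$ the map $T$ is smooth.

At $x\in\Sigma$ we have $|T(y)-F(y)|\le C\sigma(y)=o(|y-x|)$ by (4). So $T$ is Fréchet differentiable at $x$. Near $x$, the derivative of $T$ is bounded outside $\Sigma$, and $T=F$ on $\Sigma$. Splitting segments at their first and last points in $\Sigma$ shows that $T$ is locally Lipschitz. Since $T^{-1}$ is also a transition map, $T$ is of class $\mathcal D$.

Finally, $|D^2T|\le C/\sigma$ locally outside $\Sigma$, and $1/\sigma\in L^p$ for $p<k+1$. As $\mathcal H^{n-1}(\Sigma)=0$, almost every line parallel to a coordinate axis misses $\Sigma$. Hence $DT\in W^{1,p}_{\rm loc}$. ∎

The converse does not require differentiability at every point.

**Theorem 4.** *Suppose that $M$ has a Lipschitz atlas satisfying one of the following conditions:*

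*i) the atlas is of class $W^{2,k}$;*

*ii) its transition maps are strictly differentiable outside sets of $\mathcal H^{n-k}$ measure zero.*

*Then $M$ is linear over the $(k+1)$-skeleton.*

*Proof.* Choose a chart system $\phi_1,\dots,\phi_m$ from the atlas and put $T_{ij}=\phi_j\phi_i^{-1}$. Let $v:P\to M$ be a map from a finite complex of dimension at most $k+1$. Approximating in one chart at a time, we replace $v$ by a homotopic Lipschitz map. After subdivision, each closed simplex is mapped into some $U_i(1)$.

Call a compact set $X\subset M$ *$(\varepsilon,r)$-flat* if, for all $i,j$ and all $x\in X\cap U_i\cap U_j$, the extended map $T_{ij}$ is within $\varepsilon r$ of an affine map on $B(\phi_i(x),r/\varepsilon)$.

*Step 1: a flat position of the $k$-skeleton.* Fix a cut-off function $\chi$ supported in $B(0,3)$ and equal to $1$ on $B(0,2)$. For small $a_i\in\mathbb R^n$, let $\Phi^i_{a_i}$ be the homeomorphism of $M$ given in the $i$-th chart by $y\mapsto y+\chi(y)a_i$. Put
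$$\Phi_a=\Phi^m_{a_m}\cdots\Phi^1_{a_1},\qquad X_a=\Phi_av(P^k).$$
Choose $a$ uniformly at random in a small fixed cube about $0$. The maps $\Phi_a$ are uniformly bi-Lipschitz and homotopic to the identity, and $\Phi_av$ still maps each simplex into some $U_i(1)$.

If $x\in U_i(1)$ and the other parameters are fixed, the map $a_i\mapsto\Phi_a(x)$ is bi-Lipschitz with a uniform constant. So $\Phi_a(x)$ lies in a given ball of radius $R\le1$ with probability $O(R^n)$. Since $v(P^k)$ is covered by $O(R^{-k})$ balls of radius $R$,
$$\operatorname{Prob}(X_a\text{ meets a given ball of radius }R)\le CR^{n-k}.\tag{6}$$

We claim that for every $\varepsilon>0$ there are $a$ and $r<\varepsilon^2$ such that $X_a$ is $(\varepsilon,r)$-flat.

In case ii), (6) shows that almost every $X_a$ misses the exceptional sets. Near each relevant point, $T_{ij}$ then differs from a linear map by an $\varepsilon^2$-Lipschitz map. Compactness of $X_a$ gives the claim for small $r$.

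In case i), scaling and the Arzelà–Ascoli theorem give $\eta>0$ such that the inequality
$$\int_{B(y,R)}|D^2T_{ij}|^k\le\eta R^{n-k}\tag{7}$$
forces $T_{ij}$ to be within $\varepsilon^2R$ of an affine map on $B(y,R)$. Among the points where (7) fails, choose a maximal $2R$-separated set. Let $N_R$ be its cardinality and $O_R$ the union of the balls of radius $R$ about its points. Then
$$N_R\,\eta R^{n-k}\le\int_{O_R}|D^2T_{ij}|^k .$$
It follows that $O_R$ has measure $O(R^k)$, so the right side tends to zero as $R\to0$. Thus $N_R=o(R^{k-n})$. By (6), for small $R$ some $X_a$ misses all points where (7) fails, for all $i,j$. Taking $r=\varepsilon R$ proves the claim.

*Step 2: smoothing the atlas near a flat set.* Take a sequence $\varepsilon\to0$, with corresponding $r$ and $X=X_a$. The symbols $O$ and $o$ refer to this sequence and are uniform in the point. Put
$$V(t)=\{x\in M:\operatorname{dist}(x,X)<tr\},\qquad V_i(t)=V(t)\cap U_i(t).$$
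Let $f_{ij}=T_{ij}*\omega_r$, where $\omega_r$ is a symmetric mollifier of radius $r$. Within distance $O(r)$ of $\phi_i(V_i(2)\cap V_j(2))$, flatness gives
$$f_{ij}-T_{ij}=o(r),\qquad Df_{ij}=O(1),\qquad D^2f_{ij}=o(1/r).\tag{8}$$

We construct charts $\psi_i=H_i\phi_i$ on the whole of $U_i$, where $H_i$ is a homeomorphism of $\mathbb R^n$ with $H_i-\mathrm{id}=o(r)$. Start with $\psi_1=\phi_1$. Suppose that, for some fixed $t\in(1,2]$, the transition maps between the charts $\psi_i|_{V_i(t)}$, $i<j$, are smooth with first derivatives $O(1)$ and second derivatives $o(1/r)$.

Take $1<t'<t''<t$ and a nonnegative cut-off function $\beta$ supported in $B(0,t)$ and equal to $1$ near $\overline{B(0,t'')}$. Put $\beta_i=\beta\circ\psi_i$, extended by zero. On the open set $G=V(t)\cap U_j(2)\cap\bigcup_{i<j}U_i(t'')$ define
$$f=\frac{\sum_{i<j}\beta_i\,(f_{ij}\circ\psi_i)}{\sum_{i<j}\beta_i}.$$
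The denominator is eventually at least one. By (8), $f=\phi_j+o(r)$. In each of the charts $\psi_l|_{V_l(t)}$, $l<j$, the map $f$ is $C^\infty$ with $Df=O(1)$ and $D^2f=o(1/r)$.

Consider a coordinate ball of radius $cr$ in $\psi_l(G\cap V_l(t))$, with $c>0$ fixed. On it, $f\psi_l^{-1}$ is $o(r)$-close both to its first order Taylor polynomial and to the bi-Lipschitz map $T_{lj}$. Hence $(Df)^{-1}=O(1)$, and $f$ is injective on that ball. Moreover, points with the same image under $f$ are $o(r)$ apart.

Let $K$ be the closure of $\phi_j(V_j(t')\cap\bigcup_{i<j}V_i(t'))$. For a small fixed $c$, the preceding paragraph shows that $f\phi_j^{-1}$ is an embedding of $B(K,3cr)$ that is $o(r)$-close to the identity. Let $H_j$ be given by Lemma 1, or let $H_j=\mathrm{id}$ if $K$ is empty. Then $\psi_j=f$ on the overlaps $V_j(t')\cap V_i(t')$. This completes the induction step, with $t'$ in place of $t$.

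*Step 3: the lift.* Fix a sufficiently late term of the sequence. The charts $\psi_i|_{V_i(1)}$ define a smooth structure on $V(1)\supset X$. It gives a lift of $\tau$ over $V(1)$, and so a lift of $\tau\Phi_av$ over $P^k$.

Let $e$ be a $(k+1)$-simplex, mapped into $U_i(1)$. On $V_i(1)$ our smooth structure is the restriction of the one that $\psi_i$ defines on all of $U_i$. So the lift on $\partial e$ is vertically homotopic to one that extends over $e$, and therefore it extends too. Thus $\tau\Phi_av$ lifts over $P$, and so does the homotopic map $\tau v$. ∎

Theorems 3 and 4 together give the main result.

**Theorem 5.** *Let $M$ be a closed topological manifold of dimension $n\ge5$, and let $1\le k\le n-1$ be an integer. The following are equivalent:*

*a) $M$ is linear over the $(k+1)$-skeleton.*

*b) $M$ has a Lipschitz atlas of class $W^{2,k}$.*

*c) $M$ has a Lipschitz atlas whose transition maps are strictly differentiable outside sets of $\mathcal H^{n-k}$ measure zero.*

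*d) $M$ has a finite Lipschitz atlas whose transition maps are everywhere Fréchet differentiable, of class $W^{2,p}_{\rm loc}$ for all $p<k+1$, and smooth outside a closed subset of $M$ of finite $\mathcal H^{n-k-1}$ measure.*

**Corollary 1.** *Let $M$ be a closed topological manifold of dimension $n\ge5$.*

*a) $M$ has an atlas of class $\mathcal D$ that is $W^{2,p}$ for all $p<3$ and whose gap sets have finite $\mathcal H^{n-3}$ measure.*

*b) For each $p\in[3,7)$, $M$ has a Lipschitz $W^{2,p}$ atlas if and only if it has a PL structure.*

*c) $M$ has a Lipschitz $W^{2,n-1}$ atlas if and only if it is smoothable.*

*d) Suppose $M$ is not smoothable, and let $s$ be the largest integer such that $M$ is linear over the $s$-skeleton. For $p\ge1$, a Lipschitz $W^{2,p}$ atlas exists exactly when $p<s$. Some atlas of class $\mathcal D$ is $W^{2,p}$ for all $p<s$ and has gap sets of finite $\mathcal H^{n-s}$ measure. In every Lipschitz atlas, some transition map fails to be strictly differentiable on a set of positive $\mathcal H^{n-s}$ measure.*

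*Proof.* Combine Theorem 5 with the three facts listed after Theorem 2. Take $k=2$ in a) and $k=n-1$ in c). In b), take $k=3$ for necessity and $k=\min(6,n-1)$ for sufficiency, noting that a PL manifold with $n\le7$ is smoothable. In d), take $k=s-1$ and $k=s$. ∎

**Example 2.** *Closed manifolds without a PL structure exist in every dimension $n\ge5$ [11], so both bounds in Corollary 1 a) are sharp in each of these dimensions. Kervaire's nonsmoothable $10$-manifold [9] is smooth outside one point, so it has $s=9$. It therefore has a Lipschitz $W^{2,p}$ atlas exactly when $p<9$.*

## 6 Differentiability of homeomorphisms

Let $F:M\to M'$ be a homeomorphism of closed smooth manifolds. The structure pulled back from $M'$ is classified by a map $c(F):M\to TOP/O$, whose homotopy class depends only on the isotopy class of $F$. Homeomorphisms sufficiently close to $F$ are isotopic to it [1, 4].

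For Lipschitz $F$, the Clarke Jacobian $\partial^\circ F(x)$ is the convex hull of the limits of derivatives of $F$ at points tending to $x$. It is *nonsingular* if all its elements are invertible.

**Theorem 6.** *Let $F:M\to M'$ be a homeomorphism of closed smooth manifolds of dimension $n\ge5$, and let $1\le k\le n$ be an integer. The following are equivalent:*

*a) $c(F)$ is null-homotopic on the $k$-skeleton of a smooth triangulation of $M$.*

*b) $F$ is isotopic to a bi-Lipschitz homeomorphism of class $W^{2,k}$.*

*c) $F$ is isotopic to a bi-Lipschitz homeomorphism whose Clarke Jacobian is nonsingular outside a set of $\mathcal H^{n-k}$ measure zero.*

*d) $F$ is a uniform limit of homeomorphisms of class $\mathcal D$, each of which is $W^{2,p}$ for all $p<k+1$ and smooth outside a closed set of finite $\mathcal H^{n-k-1}$ measure (the empty set if $k=n$).*

*Proof.* Clearly d) implies b) and c).

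Assume a). If $k=n$, then d) follows from Theorem 2, so let $k<n$. Applying Proposition 1 in finitely many charts, we may assume that $F$ is of class $\mathcal D$. Take $\Sigma$ and $\sigma$ from Step 1 of Theorem 3. The inclusion $M\setminus\Sigma\to M$ factors up to homotopy through a $k$-complex, so $c(F)$ is null-homotopic on $M\setminus\Sigma$.

Theorem 2 now gives a homeomorphism $G$ that is smooth outside $\Sigma$ and satisfies $\operatorname{dist}(G,F)\le\varepsilon\sigma$. Apply Proposition 3 successively in finitely many charts, each time taking for $A$ the part of $S$ already treated. This makes $G$ controlled everywhere and keeps $\operatorname{dist}(G,F)\le C\varepsilon\sigma$. Step 4 of Theorem 3 gives the regularity of $G$. Its segment argument also shows that $G^{-1}$ is Lipschitz, since $G^{-1}=F^{-1}$ on $F(\Sigma)$. This proves d).

Assume b) or c), and replace $F$ by the homeomorphism given there. Use a smooth chart system and the random copies $X_a$ of the $k$-skeleton from Theorem 4. Embed $M'$ in a Euclidean space, with tubular projection $\Pi$. For a smooth partition of unity $\beta_i$ subordinate to the sets $U_i(1)$, put
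$$f_r=\Pi\circ\sum_i\beta_i\cdot\big((F\phi_i^{-1})*\omega_r\big)\circ\phi_i .$$
We claim that along a sequence $r\to0$ there are sets $X=X_a$ and radii $R\le1$ such that $f_r$ is a smooth embedding on $B(X,2R)$ and is $o(R)$-close to $F$ there.

In case b), take $R=r$ and apply Step 1 of Theorem 4 to the maps $F\phi_i^{-1}$. The estimates (8) give $f_r-F=o(r)$ and $D^2f_r=o(1/r)$ on $B(X,3r)$. The claim follows as in Step 2 of that proof.

In case c), use (6) to fix $X$ on which $\partial^\circ F$ is nonsingular. Let $x\in X$, and take a convex neighbourhood of $\partial^\circ F(x)$ consisting of invertible matrices. For all small $r$, the derivative $Df_r$ lies in this neighbourhood on a fixed coordinate ball about $x$. Indeed, derivatives of mollifications are averages of nearby derivatives of $F$, and the terms containing $D\beta_i$ have sum tending to zero. So $f_r$ is a smooth embedding on that ball. Since $f_r\to F$ uniformly and $X$ is compact, the claim holds with a fixed $R$.

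In both cases $h=F^{-1}f_r$ is $o(R)$-close to the identity. Put $V_i(t)=B(X,tR)\cap U_i(t)$, and suppose that $h$ is the identity on $\bigcup_{i<j}V_i(t)$ for some $t\in(1,2]$. Take $1<t'<t$. Apply Lemma 1 in the $j$-th chart to the closure of $V_j(t')$, with radius a small multiple of $R$. The resulting $H_j$ equals $h$ on $V_j(t')$. By Lemma 1 b), it is the identity on $\bigcup_{i<j}V_i(t')$. Replace $h$ by $H_j^{-1}h$ and continue.

At the end, $FH_1\cdots H_m$ is close to $F$ and equals $f_r$ near $X$. Hence $c(F)$ is null-homotopic near $X$. Since $\Phi_a$ is homotopic to the identity, a) follows. ∎

Condition a) always holds for $k=2$. The next example shows that it can fail for $k=3$.

**Example 3.** *Let $n\ge5$ and $M=S^3\times S^{n-3}$. Let $M'$ be the smooth structure classified by the projection onto $S^3$ followed by the generator of $\pi_3(TOP/O)$. The identity $M\to M'$ is a uniform limit of homeomorphisms of class $\mathcal D$. For these maps, the weakened subdifferentials of the components form a single invertible matrix at every point. Nevertheless, every bi-Lipschitz homeomorphism isotopic to the identity has a singular Clarke Jacobian on a set of positive $\mathcal H^{n-3}$ measure.*

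## 7 Final Remarks

Ginchev [6] proposed examining which results survive when the Clarke subdifferential is replaced by the weakened one. The theorem of Kondo and Tanaka does not survive. By Theorem 6, any two homeomorphic closed smooth manifolds of dimension at least five, such as a standard and an exotic $7$-sphere, are related by a homeomorphism of class $\mathcal D$. Theorems 5 and 6 measure what is lost: the obstruction to smoothing determines the least dimension of the set on which the two subdifferentials must differ.

Corollary 1 a) also has a geometric consequence. Gluing the Euclidean metrics of the charts by a partition of unity gives, on every closed topological manifold of dimension at least five, a locally bounded and uniformly positive Riemannian metric of class $W^{1,p}_{\rm loc}$ for all $p<3$. Its Christoffel symbols are locally square integrable, so its curvature tensor is defined as a distribution in every chart.

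The restriction on the dimension is needed, since some closed $4$-manifolds have no Lipschitz atlas [3]. In dimensions at most three every manifold is smoothable. We have not treated manifolds with boundary or the uniqueness of the Sobolev structures constructed here.
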